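\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Extremal dependence of monotone space-time mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Space-time models for threshold exceedances are often built by combining independent latent processes, and their extremal dependence class is usually worked out one construction at a time. This paper determines the class for every nondecreasing combination, at any number of points and without regular variation. Under a positivity condition, the class does not change when the asymptotically dependent factors are made perfectly dependent and the asymptotically independent factors are made independent. It is therefore decided by a calculation at a single point. The tail dependence coefficient of the combination never exceeds the largest coefficient of its factors. Both results are uniform over all combinations and extend, under explicit conditions, to infinitely many factors. Sharp bounds on the residual tail dependence coefficient are also given. The results contain the classification of Dell'Oro and Gaetan, correct a formula for its boundary case, and classify the full model of Li, Hector, Reich and Majumder.
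\end{abstract}

\section{Introduction}

Environmental extremes may stay dependent in space at arbitrarily high levels while their dependence in time fades, or the other way round. A common way to model this is to combine independent latent processes, some asymptotically dependent (AD) and some asymptotically independent (AI). Examples are the max-mixtures of \citet{WT12}, the scale mixtures of \citet{HW19} and the process mixtures of \citet{MRS24}. Each construction raises the question of which class the combination belongs to.

For a vector multiplied by one common random scale, \citet{EOW19} answer this question for a broad catalogue of tail types. \citet{NW22} and \citet{LW25} study such mixtures through limit sets. For two regularly varying vectors, combined by a map that is homogeneous in each of them, \citet{DM20} find the limit measure under a tail balance condition.

\citet{DG24} proposed the space-time model
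\begin{equation}\label{eq:DG}
X(s,t)=R(t)^{\delta}\,W(s,t)^{1-\delta},\qquad \delta\in[0,1],
\end{equation}
where $R$ and $W$ are independent with standard Pareto margins. They assume that at the two points considered each factor is either AD or has residual tail dependence coefficient $\eta<1$. Their main result is that $X$ has the class of the factor with the larger exponent, and that for $\delta=0.5$ it is AD only when both factors are. More recently, \citet{Li26} introduced a model of this type with four factors. They classify a simplified version, in which the weights are distinct and each factor is either identical or independent at the two points, and they leave the general case open.

Here we show that such a simplification preserves the class in great generality. The product may be replaced by any nondecreasing function, so that the margins of the factors are arbitrary too. Pairs may be replaced by any finite set of points, there may be infinitely many factors, and no regular variation or rate of decay is needed. We also obtain best possible upper bounds on the two usual dependence coefficients.

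The main step is an inequality for small monotone sets in a product space. Classical inequalities of this kind rest on hypercontractivity \citep{AG76}, which would force $\eta<1$, and the extension by \citet{KLLM21} concerns the noise that resamples coordinates. To cover arbitrary copulas we use instead the Hellinger process from the theory of contiguity \citep[Chapters IV and V]{JS03}, together with Cheeger's argument \citep{LS88}.

Section~\ref{sec:model} defines the model and states its dependence properties. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusions} concludes. The proofs are in the appendices.

\section{A monotone mixture for space-time extremes}\label{sec:model}

\subsection{Dependence classes and coefficients}

Fix $d\ge2$ space-time points $l_i=(s_i,t_i)$. For a process $Z$ with continuous marginal distribution function $F$, put
\[
\chi_Z(u)=\frac{\Pr\{F(Z(l_i))>u,\ i=1,\dots,d\}}{1-u},\qquad 0<u<1 .
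\]
Let $\overline\chi_Z$ and $\underline\chi_Z$ be its upper and lower limits as $u\to1$. We call $Z$ AI at these points if $\overline\chi_Z=0$, and AD if $\underline\chi_Z>0$. The residual tail dependence coefficient is defined by
\[
\frac1{\eta_Z}=1+\liminf_{u\to1}\frac{\log\chi_Z(u)}{\log(1-u)} .
\]
It equals the coefficient of \citet{LT96} whenever the latter exists. Pairs in space, in time and in space-time are the three cases of $d=2$.

\subsection{Model definition}

Let $Z_k(s,t)$, $k\in\K$, be independent processes with standard Pareto margins, where $\K$ is finite or countable. We call them factors, and write $\chi_k$ and $\eta_k$ for their coefficients. The model is
\begin{equation}\label{eq:model}
X(s,t)=\varphi\bigl(Z_k(s,t):k\in\K\bigr).
\end{equation}
The \emph{link} $\varphi:(1,\infty)^{\K}\to[-\infty,\infty]$ is any Borel function, nondecreasing for the coordinatewise order, such that $X(s,t)$ is almost surely finite with a continuous distribution function $F_X$. Other margins for the factors can be absorbed into $\varphi$.

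Split $\K$ into disjoint sets $D$ and $I$, which will usually index the AD and the AI factors. The \emph{simplified pair} $X^\circ=(X_1^\circ,X_2^\circ)$ is obtained from \eqref{eq:model} by using the same Pareto variable in both components for $k\in D$, and two independent ones for $k\in I$. Its coefficient is
\begin{equation}\label{eq:simple}
\chi^\circ(u)=\frac{\E\bigl[\Pr\{F_X(X)>u\mid Z_k,\ k\in D\}^2\bigr]}{1-u},
\end{equation}
where all variables are taken at a single point. It depends only on $\varphi$ and $D$.

We use three conditions.
\begin{itemize}
\item[(C1)] There is $c\in(0,1]$ such that all but finitely many $k\in I$ satisfy $\chi_k(u)\le1-cu$ for all $u\in(0,1)$.
\item[(C2)] $\chi_k(u)>0$ for all $k\in I$ and $u\in(0,1)$, and all but finitely many $k\in I$ satisfy $\Pr\{Z_k(l_i)>z_i,\ i\le d\}\ge\prod_i z_i^{-1}$ for all $z_1,\dots,z_d\ge1$.
\item[(C3)] $c_D:=\prod_{k\in D}\inf_{0<u<1}\chi_k(u)>0$.
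\end{itemize}
We also put $\chi_I^*=\limsup_{u\to1}\sup_{k\in I}\chi_k(u)$, with $\chi^*_\emptyset=0$.

When $\K$ is finite these notions are simple. Condition (C1) always holds. Condition (C2) only asks that joint exceedances be possible at every level. Condition (C3) says that the factors in $D$ are AD, because $(1-u)\chi_k(u)$ is nonincreasing. Finally, $\chi_I^*=0$ says that the factors in $I$ are AI.

\subsection{Dependence properties of the model}

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$. In each of the following statements there is a finite $L$ such that the inequality holds for all links and all $u\in(0,1)$.
\begin{itemize}
\item[(a)] Under (C1), and with no assumption on the factors in $D$,
\[
\chi_X(u)\le\chi_I^*+\varepsilon+L\,\chi^\circ(u).
\]
\item[(b)] Under (C2) and (C3),
\[
\chi^\circ(u)\le\varepsilon+L\,\chi_X(u).
\]
\end{itemize}
Consequently, if (C1)--(C3) hold and $\chi_I^*=0$, then $X$ is AI if and only if $X^\circ$ is AI, and $X$ is AD if and only if $X^\circ$ is AD.
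\end{theorem}

With finitely many factors, the criterion reduces to a comparison of two univariate tails. For $m>1$, let $X^{(m)}$ be the value of \eqref{eq:model} at one point when every $Z_k$, $k\in I$, is frozen at the constant $m$. For $x$ below the upper endpoint $x^*$ of $F_X$, put
\[
\pi_m(x)=\Pr(X^{(m)}>x)/\Pr(X>x).
\]

\begin{corollary}\label{cor:freeze}
Let $\K$ be finite. Suppose that the factors in $D$ are AD, that those in $I$ are AI, and that (C2) holds. Then
\begin{align*}
X\text{ is AI}&\iff \lim_{x\uparrow x^*}\pi_m(x)=0\ \text{ for every }m>1,\\
X\text{ is AD}&\iff \liminf_{x\uparrow x^*}\pi_m(x)>0\ \text{ for some }m>1.
\end{align*}
\end{corollary}

Thus the mixture is AD exactly when its AI factors can be frozen without changing the order of its marginal tail. The next result shows that no link produces more tail dependence than the best single factor, and that (C1) is the right condition for this.

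\begin{theorem}\label{thm:chi}
Take $I=\K$. Under (C1),
\begin{equation}\label{eq:tensor}
\limsup_{u\to1}\ \sup_{\varphi}\ \chi_X(u)=\chi_{\K}^* .
\end{equation}
In particular, $\overline\chi_X\le\max_k\overline\chi_k$ for any finite set of factors and any link. If there are infinitely many factors, all with the same law, and (C1) fails, then the left side of \eqref{eq:tensor} equals $1$.
\end{theorem}

Neither (C1) nor (C2) can be dropped from the last assertion of Theorem~\ref{thm:main}, even for $d=2$. For (C1), let the two values of each factor lie on the same side of the median and be independent given the side. Then $\chi^*_{\K}=0$, but $X=\sum_{k\ge1}2^{-k}\one(Z_k>2)$ is uniform and takes the same value at both points. For (C2), let $Z_1$ be common to the two points and let $Z_2$ be countermonotone. Put $X=Z_1$ if $Z_2>2$, and $X=-1/Z_1$ otherwise. With $D=\{1\}$ we get $\chi_X(u)=0$ and $\chi^\circ(u)=1/2$ for $u>1/2$.

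\subsection{Residual dependence}

In contrast with $\chi$, the coefficient $\eta$ of a mixture can exceed that of every factor.

\begin{theorem}\label{thm:eta}
\begin{itemize}
\item[(a)] Let $\K=\{1,\dots,K\}$ and $1>\eta_1\ge\dots\ge\eta_K>0$. For every link, $\eta_X<1$ and
\begin{equation}\label{eq:eta}
\frac1{1-\eta_X}\le\sum_{k=1}^{\min(d,K)}\frac1{1-\eta_k}.
\end{equation}
For any prescribed $\eta_1,\dots,\eta_K$ there are factors for which $\varphi(z)=\prod_kz_k^{1/K}$ gives equality.
\item[(b)] In model \eqref{eq:DG}, let $d=2$, $0<\delta\le0.5$ and $\eta_R,\eta_W\in(0,1)$. Then
\begin{equation}\label{eq:etaDG}
\eta_X\le\max\left\{\eta_W,\ \frac{\delta(1-\eta_R\eta_W)}{1-\delta\eta_R-(1-\delta)\eta_W}\right\},
\end{equation}
and equality is attained for every such $\delta,\eta_R,\eta_W$. For $0.5\le\delta<1$, exchange $R$ with $W$ and $\delta$ with $1-\delta$.
\item[(c)] Let $\K$ be finite or countable and $\alpha\in(0,1]$. If $\chi_k(u)\le(1-u)^\alpha$ for all $k$ and $u$, then $\chi_X(u)\le(1-u)^r$ for all links and all $u$, where $r>0$ depends only on $\alpha$ and $d$.
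\end{itemize}
\end{theorem}

For $\delta<0.5$, \citet{DG24} give the bound $\max\{\eta_W,\delta/(1-\delta)\}$. The bound \eqref{eq:etaDG} is strictly smaller whenever $\delta/(1-\delta)>\eta_W$. For $\delta=0.5$ and two AI factors, Case~3 of their Appendix~A states that $\eta_X=\max(\eta_R,\eta_W)$. This does not hold in general: by (b), factors with $\eta_R=\eta_W=\eta$ can give $\eta_X=(1+\eta)/2$. It happens when one factor is the larger at the first point and the other at the second. Their conclusion that $X$ is AI with $\eta_X<1$ is correct, and follows from \eqref{eq:eta}.

\section{Examples}\label{sec:examples}

\subsection{Scale mixtures}

For products, no condition on the factors is required.

\begin{corollary}\label{cor:product}
Let $X=\prod_{k\in\K}Z_k^{\delta_k}$, with $\delta_k\ge0$ and $\sum_k\delta_k=1$. Put $a_k=\delta_k/\max_j\delta_j$ and $M=\{k:a_k=1\}$. Then
\[
\prod_{k\in M}\underline\chi_k\prod_{k\notin M}(1-a_k)\ \le\ \underline\chi_X\ \le\ \overline\chi_X\ \le\ \min_{k\in M}\overline\chi_k .
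\]
Hence $X$ is AD if all factors in $M$ are AD, and AI if one of them is AI.
\end{corollary}

Since $R(t)$ is perfectly dependent for pairs in space, this gives every entry of Table~1 of \citet{DG24}, now also for AI factors with $\eta=1$ or with irregular joint tails.

In the full model of \citet{Li26}, factor~1 is AD for all pairs, factor~2 only for pairs in space, factor~3 only for pairs in time, and factor~4 for none. That model is therefore AD in space if and only if $M\subset\{1,2\}$, in time if and only if $M\subset\{1,3\}$, and in space-time if and only if $M=\{1\}$. Ties among the weights are allowed.

\subsection{Other links}

Table~\ref{tab} applies Corollary~\ref{cor:freeze} to $X=\varphi(R,W)$. For the maximum and the sum, the tails of $X$ and $X^{(m)}$ are both of order $1/x$. In the last row, freezing a factor leaves a normal variable with a smaller variance.

\begin{table}[ht]
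\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{4}{c|}{Classes of $(R,W)$}\\
\cline{2-5}
Link & (AD, AD) & (AD, AI) & (AI, AD) & (AI, AI)\\
\hline\hline
arbitrary & AD & Corollary~\ref{cor:freeze} & Corollary~\ref{cor:freeze} & AI\\
\hline
$R^\delta W^{1-\delta}$, $\delta>0.5$ & AD & AD & AI & AI\\
$R^\delta W^{1-\delta}$, $\delta=0.5$ & AD & AI & AI & AI\\
$R^\delta W^{1-\delta}$, $\delta<0.5$ & AD & AI & AD & AI\\
$\max\{\delta R,(1-\delta)W\}$ & AD & AD & AD & AI\\
$\delta R+(1-\delta)W$ & AD & AD & AD & AI\\
$\delta R^*+(1-\delta)W^*$ & AD & AI & AI & AI\\
\hline
\end{tabular}
\caption{The class of $X$ under (C2), for $0<\delta<1$. Here $R^*$ and $W^*$ are the factors transformed to standard normal margins, with their copulas unchanged.}\label{tab}
\end{table}

For finite $\K$ and a given link, let $\mathcal D$ be the family of sets $D$ for which $X^\circ$ is AD. It contains $\K$ and not $\emptyset$. It is closed under taking supersets, by \eqref{eq:simple} and Jensen's inequality. Every family with these properties occurs, through the link
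\[
\varphi(z)=\max_{S\in\mathcal D}\Bigl(\min_{k\in S}z_k\Bigr)^{|S|}.
\]
Indeed, each term of the maximum is standard Pareto, and freezing makes it bounded unless $S\subset D$. For instance, let $R(t)$ and $R'(s)$ be AI and satisfy (C2). Then $\max\{R(t),R'(s)\}$ is AD in space, AD in time and AI in space-time. This pattern does not arise in the classifications of \citet{DG24} or \citet{Li26}.

Finally, let $d=2$ and let $I$ index countably many factors with Gaussian copulas, whose correlations lie in $[0,\rho]$ for some $\rho<1$. The Gaussian copula increases with its correlation, which gives (C2) and $\chi_I^*=0$. Its maximal correlation is at most $\rho$, which gives (C1) with $c=1-\rho$. So Theorem~\ref{thm:main} applies to any link of these factors and finitely many AD ones.

\section{Conclusions}\label{sec:conclusions}

Under the conditions of Theorem~\ref{thm:main}, the class of a monotone mixture depends on the copulas of its factors only through their classes. A new space-time construction can therefore be classified without deriving its joint tail.

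The results concern a link that is the same at all points, and links that vary in space or time are not treated. The constant $L$ is large, so Theorem~\ref{thm:main} is not meant as a numerical approximation at moderate thresholds. The best exponent in Theorem~\ref{thm:eta}(c) is not determined.

\appendix
\section{An inequality for monotone sets}\label{app:key}

Put $U_{k,i}=1/Z_k(l_i)$. The vectors $U_k=(U_{k,1},\dots,U_{k,d})$ are independent and have uniform margins. Let $C_k$ be the distribution function of $U_k$, and let
\[
\Delta_k(v)=C_k(v,\dots,v)=v\,\chi_k(1-v).
\]
For each $i$, the law of $U^i=(U_{k,i})_{k}$ is the product Lebesgue measure, written $|\cdot|$. A Borel set $A$ is a \emph{lower set} if its indicator is nonincreasing. We put
\[
\Ev(A)=\{U^i\in A,\ i=1,\dots,d\}.
\]
If $F_X(x)=u$, then $A=\{v:\varphi((1/v_k)_k)>x\}$ is a lower set, and
\begin{equation}\label{eq:A}
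p:=|A|=1-u,\qquad \chi_X(u)=\Pr\{\Ev(A)\}/p .
\end{equation}

The first lemma is the usual comparison by orthant order \citep{MS02}, with constants inserted.

\begin{lemma}\label{lem:compare}
Let $\Pr'$ refer to independent factors with copulas $C_k'$, and suppose that $C_k\ge c_kC_k'$ with $c_k\in(0,1]$. Then $\Pr\{\Ev(A)\}\ge(\prod_kc_k)\,\Pr'\{\Ev(A)\}$ for every lower set $A$.
\end{lemma}

\begin{proof}
For nonincreasing $f_1,\dots,f_d\ge0$ on $(0,1)$,
\[
\E\prod_if_i(U_{k,i})=\int_{(0,\infty)^d}C_k\bigl(|\{f_1>y_1\}|,\dots,|\{f_d>y_d\}|\bigr)\,dy .
\]
Let $g$ be the integral of $\one_A$ over all coordinates but the first $n$. It is nonincreasing. Replacing these $n$ factors one at a time, conditionally on the others, gives $\E\prod_ig(U^i)\ge(\prod_kc_k)\,\E'\prod_ig(U^i)$. Now let $n$ increase and use bounded martingale convergence.
\end{proof}

The second lemma shows that a gap on the diagonal of a copula controls all monotone densities. Its proof adapts Cheeger's argument.

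\begin{lemma}\label{lem:cheeger}
Suppose that $\Delta_k(v)\le v-cv(1-v)$ for all $v$, with $c\in(0,1]$. Let $\xi_i=f_i(U_{k,i})$, where $f_1,\dots,f_d$ are nonincreasing probability densities on $(0,1)$. Then, with $\lambda=c^2/(200d)$,
\[
\E\prod_i\xi_i^{1/d}\le1-\lambda\max_i\E(\sqrt{\xi_i}-1)^2 .
\]
\end{lemma}

\begin{proof}
Put $g_i=\sqrt{\xi_i}$, $g_+=\max_ig_i$, $g_-=\min_ig_i$ and $V=g_+-g_-$. For $y>0$ let
\[
v_i=\Pr(g_i>y),\qquad \bar v=\max_iv_i,\qquad b(y)=\Pr(g_-\le y<g_+).
\]
Fix $i$. Since $\{g_j>y\}=\{U_{k,j}\le v_j\}$ almost surely for each $j$, we have $b(y)\ge\bar v-\min\{\Delta_k(\bar v),v_i\}$. Hence
\[
\min(v_i,1-v_i)\le2v_i(1-v_i)\le2\{\bar v(1-\bar v)+\bar v-v_i\}\le4b(y)/c .
\]
Let $\mu$ be a median of $g_i$ and $Y=g_i-\mu$. Then
\[
\E Y^2=\int_0^\infty2|y-\mu|\min(v_i,1-v_i)\,dy
\le\frac4c\,\E\int_{g_-}^{g_+}2|y-\mu|\,dy
\le\frac4c\,\E(2V|Y|+V^2),
\]
where the last step uses $|y-\mu|\le|Y|+|y-g_i|$. If $\E V^2<(c^2/100)\E Y^2$, the Cauchy--Schwarz inequality would make the right side less than $0.84\,\E Y^2$, which is impossible. As $\E g_i^2=1$, it follows that
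\[
\frac{100}{c^2}\,\E V^2\ge\E Y^2\ge1-(\E g_i)^2\ge1-\E g_i=\tfrac12\E(g_i-1)^2 .
\]
Finally, replace the largest and the smallest of the $\xi_j$ by two copies of $g_+g_-$. This preserves their product and lowers their sum by $V^2$. The inequality of arithmetic and geometric means then gives $\prod_j\xi_j^{1/d}\le(\sum_j\xi_j-V^2)/d$. Take expectations.
\end{proof}

\begin{proposition}\label{prop:key}
Assume (C1). For every $\varepsilon>0$ there is a finite $L$ such that every lower set $A\subset(0,1)^I$ satisfies
\[
\Pr\{\Ev(A)\}\le(\chi_I^*+\varepsilon)|A|+L|A|^2 .
\]
\end{proposition}

\begin{proof}
The factors are revealed one by one. We show that, on most of $\Ev(A)$, some factor multiplies the conditional probability of $A$ by a large number, and that the first such factor is the same at all $d$ points. This factor must then have a joint extreme.

We may assume that $p=|A|>0$ and that $I$ is $\{1,2,\dots\}$ or a nonempty initial segment of it. Let $I_0$ be the set of exceptions in (C1), and let $n_0$ be its size. Let $g_k(v_1,\dots,v_k)$ be the integral of $\one_A/p$ over the remaining coordinates, so that $g_0=1$. Put $f_k=g_k/g_{k-1}$ where $g_{k-1}>0$, and $f_k=1$ elsewhere. As a function of $v_k$, $f_k$ is a nonincreasing probability density. By monotonicity $g_{k-1}=0$ implies $g_k=0$, so $g_k=f_1\cdots f_k$. Define
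\begin{gather*}
\F_k=\sigma(U_1,\dots,U_k),\qquad N_{k,i}=g_k(U^i),\qquad \xi_{k,i}=f_k(U^i),\\
h_k=\max_i\E\bigl\{(\sqrt{\xi_{k,i}}-1)^2\mid\F_{k-1}\bigr\}\in[0,2],\qquad H_k=\sum_{j\le k}h_j,\qquad H=\sup_kH_k .
\end{gather*}
Note that $H_k$ is $\F_{k-1}$-measurable. The martingale $N_{k,i}$ has final value, or almost sure limit, $\one(U^i\in A)/p$. It is the density on $\F_k$ of $Q_i=\Pr(\,\cdot\mid U^i\in A)$. The measure $\nu=\Pr\{\,\cdot\cap\Ev(A)\}/p$ satisfies $\nu\le Q_i$ for every $i$, and we have to bound its total mass. Fix $T>0$, an integer $n\ge1$ and $J_0\ge4$, and put $J_{r+1}=J_r^2$.

\medskip\noindent\emph{Step 1: $H$ is rarely large.}
Apply Lemma~\ref{lem:cheeger} conditionally on $\F_{k-1}$ for $k\notin I_0$, and H\"older's inequality for $k\in I_0$. This shows that
\[
\prod_iN_{k,i}^{1/d}\ \exp\Bigl(\lambda\sum_{j\le k,\ j\notin I_0}h_j\Bigr)
\]
is a nonnegative supermartingale starting at $1$. By Fatou's lemma,
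\begin{equation}\label{eq:s1}
\nu(H>T)\le e^{-\lambda(T-2n_0)} .
\end{equation}

\noindent\emph{Step 2: a large multiplier occurs.}
For $J\ge1$ and $\xi\ge0$ we have
\[
\xi^2\one(\xi\le J)\le2\xi-1+4J(\sqrt\xi-1)^2 .
\]
Hence $\E\{\xi_{k,1}^2\one(\xi_{k,1}\le J)\mid\F_{k-1}\}\le e^{4Jh_k}$, and $N_{k,1}^2\one(\max_{j\le k}\xi_{j,1}\le J)e^{-4JH_k}$ is a nonnegative supermartingale starting at $1$. Fatou's lemma gives
\begin{equation}\label{eq:s2}
\nu\bigl(H\le T,\ \sup_k\xi_{k,1}\le J\bigr)\le p\,e^{4JT}.
\end{equation}

\noindent\emph{Step 3: large multipliers are simultaneous.}
For $\xi\ge4$ we have $\xi\le4(\sqrt\xi-1)^2$, so
\begin{equation}\label{eq:big}
\E\{\xi_{k,i}\one(\xi_{k,i}>4)\mid\F_{k-1}\}\le4h_k .
\end{equation}
Moreover,
\begin{equation}\label{eq:budget}
\sum_k\E\{N_{k-1,i}\,h_k\one(H_k\le T)\}=\E_{Q_i}\sum_kh_k\one(H_k\le T)\le T .
\end{equation}
Together these give $\sum_i\sum_kQ_i(\xi_{k,i}>4,\ H_k\le T)\le4dT$. The intervals $(J_r,J_r^2]$ are disjoint, so there is a nonrandom $J\in\{J_0,\dots,J_{n-1}\}$ with
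\[
\sum_i\sum_kQ_i(J<\xi_{k,i}\le J^2,\ H_k\le T)\le4dT/n .
\]
For $i\ne j$, \eqref{eq:big} also gives
\[
\E\{\xi_{k,j}\one(\xi_{k,j}\le J,\ \xi_{k,i}>J^2)\mid\F_{k-1}\}\le J\,\Pr(\xi_{k,i}>J^2\mid\F_{k-1})\le4h_k/J .
\]
By \eqref{eq:budget}, therefore, $\sum_kQ_j(\xi_{k,j}\le J,\ \xi_{k,i}>J^2,\ H_k\le T)\le4T/J_0$. Since $\nu$ is dominated by every $Q_i$,
\begin{equation}\label{eq:s3}
\nu\bigl(H\le T,\ \xi_{k,j}\le J<\xi_{k,i}\text{ for some }k,i,j\bigr)\le\frac{4dT}{n}+\frac{4d^2T}{J_0}.
\end{equation}

\noindent\emph{Step 4: the first large multiplier.}
With this $J$, define the disjoint sets
\[
A_k=\{v\in A:\ f_j(v)\le J\text{ for all }j<k,\ f_k(v)>J\}.
\]
Outside the events in \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3}, $\Ev(A)$ is contained in $\bigcup_k\Ev(A_k)$.

The set $A_k$ need not be a lower set. However, its indicator is nonincreasing in $v_k$, because $f_j$ does not involve $v_k$ for $j<k$. Let $w(z)$ be the measure of its section at $v_k=z$. Then $w$ is nonincreasing with integral $|A_k|$. It vanishes for $z\ge1/J$, since $v_kf_k(v)\le1$. Given $U_k$, the event $\{U^i\in A_k\}$ has probability $w(U_{k,i})$. Therefore
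\[
\Pr\{\Ev(A_k)\}\le\E\min_iw(U_{k,i})=\int_0^\infty\Delta_k(|\{w>y\}|)\,dy\le\theta|A_k|,
\]
where $\theta=\sup_{k\in I}\sup_{0<v\le1/J_0}\Delta_k(v)/v$. Summing over $k$ and adding the three error terms,
\[
\frac{\Pr\{\Ev(A)\}}p\le\theta+e^{-\lambda(T-2n_0)}+\frac{4dT}n+\frac{4d^2T}{J_0}+p\,e^{4TJ_n}.
\]
As $J_0\to\infty$, $\theta$ tends to $\chi_I^*$. Choose first $T$, and then $n$ and $J_0$, so that the first four terms add up to at most $\chi_I^*+\varepsilon$. These choices do not depend on $A$, and we may take $L=e^{4TJ_n}$.
\end{proof}

\section{Proofs of the dependence properties (classes and $\chi$)}

Let $A$ and $p$ be as in \eqref{eq:A}. For $v\in(0,1)^D$, let $A_v\subset(0,1)^I$ be the section of $A$ at $v$, and put $q(v)=|A_v|$. Each $A_v$ is a lower set, and
\[
\int q=p,\qquad\int q^2=p\,\chi^\circ(u).
\]

\subsection*{Proof of Theorem~\ref{thm:main}}

Every copula is at most $\min_iv_i$. By Lemma~\ref{lem:compare}, making the factors in $D$ perfectly dependent cannot decrease $\Pr\{\Ev(A)\}$. Conditioning on them and using Proposition~\ref{prop:key},
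\[
\Pr\{\Ev(A)\}\le\int\Pr\{\Ev(A_v)\}\,dv\le(\chi_I^*+\varepsilon)\int q+L\int q^2 .
\]
This is (a).

For (b) we may take $\varepsilon<1$. Let $I_1$ be the set of exceptions in (C2), and let $n_1$ be its size. For $k\in D$,
\[
C_k(v_1,\dots,v_d)\ge\Delta_k(\min_iv_i)\ge\inf_u\chi_k(u)\,\min_iv_i,
\]
while $C_k\ge\prod_iv_i$ for $k\in I\setminus I_1$. Let $\Pr'$ make the factors in $D$ perfectly dependent, make those in $I\setminus I_1$ independent across the points, and leave those in $I_1$ unchanged. Lemma~\ref{lem:compare} gives
\[
\Pr\{\Ev(A)\}\ge c_D\int\Pr'\{\Ev(A_v)\}\,dv .
\]
Suppose that $q(v)>\varepsilon$, and put $b=\varepsilon/(2n_1+2)$. Let $B$ be the section of $A_v$ at which all coordinates in $I_1$ equal $b$. As $A_v$ is a lower set, $q(v)\le n_1b+|B|$, so $|B|>\varepsilon/2$. The event $\Ev(A_v)$ occurs if, at every point, the coordinates in $I_1$ are at most $b$ and the others lie in $B$. Hence
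\[
\Pr'\{\Ev(A_v)\}\ge\psi:=(\varepsilon/2)^d\prod_{k\in I_1}\Delta_k(b)>0 .
\]
It follows that
\[
\int q^2\le\varepsilon p+|\{q>\varepsilon\}|\le\varepsilon p+\frac{\Pr\{\Ev(A)\}}{c_D\psi},
\]
which is (b).

If $\chi_I^*=0$, then (a) and (b) show that $\chi_X(u_n)\to0$ if and only if $\chi^\circ(u_n)\to0$, for every sequence $u_n\to1$. This gives both equivalences. \qed

\subsection*{Proof of Corollary~\ref{cor:freeze}}

Let $I$ have $n<\infty$ elements. The set of $v$ for which $A_v$ contains $(1/m,\dots,1/m)$ has measure $\Pr(X^{(m)}>x)$. For these $v$ we have $q(v)\ge m^{-n}$. For all other $v$, every point of $A_v$ has a coordinate below $1/m$, so $q(v)\le n/m$. Therefore
\begin{equation}\label{eq:freeze}
m^{-2n}\pi_m(x)\le\chi^\circ(F_X(x))\le\pi_m(x)+n/m .
\end{equation}
This holds for any $D$. The corollary now follows from Theorem~\ref{thm:main}. \qed

\subsection*{Proof of Theorem~\ref{thm:chi}}

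When $I=\K$ we have $\chi^\circ(u)=1-u$, so Theorem~\ref{thm:main}(a) gives the upper bound in \eqref{eq:tensor}. The links $\varphi(z)=z_k$ give the lower bound.

Now let there be infinitely many factors with a common diagonal $\Delta$, and let (C1) fail. Fix $c,p_0\in(0,1)$. There is $v\in(0,1)$ with $\Delta(v)/v>1-c(1-v)$. Put $n=\lceil\log p_0/\log v\rceil$, so that $v^n\le p_0$ and $n(1-v)\le1+\log(1/p_0)$. For $X=\min_{k\le n}Z_k$,
\[
\chi_X(1-v^n)=\{\Delta(v)/v\}^n\ge1-c\{1+\log(1/p_0)\}.
\]
Let $c\to0$ and then $p_0\to0$. \qed

\subsection*{Proof of Corollary~\ref{cor:product}}

Let $M$ have $n$ elements. We may replace $X$ by $\widetilde X=\sum_ka_k\log Z_k=\Gamma_n+V$. Here $\Gamma_n$, the sum over $M$, satisfies $\Pr(\Gamma_n>y)\sim y^{n-1}e^{-y}/(n-1)!$. The remainder $V\ge0$ is independent of $\Gamma_n$, and $\E e^{\gamma V}=\prod_{k\notin M}(1-\gamma a_k)^{-1}<\infty$ for some $\gamma>1$.

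The lemma of \citet{B65} states that $\Pr(BB'>x)\sim\E(B')\Pr(B>x)$ if $B,B'\ge0$ are independent, the tail of $B$ is regularly varying with index $-1$, and $B'$ has a moment of order greater than $1$. It gives
\begin{equation}\label{eq:breiman}
\Pr(\widetilde X>y)\sim\Pr(\Gamma_n>y)\prod_{k\notin M}(1-a_k)^{-1}.
\end{equation}

Take $I=\{k\}$ with $k\in M$. The frozen variable is $\log m+\Gamma_{n-1}+V$. Its tail is $O(y^{n-2}e^{-y})$ if $n\ge2$, and $O(e^{-\gamma y})$ if $n=1$. Thus $\pi_m\to0$ for every $m$, and $\chi^\circ(u)\to0$ by \eqref{eq:freeze}. Theorem~\ref{thm:main}(a) yields $\overline\chi_X\le\overline\chi_k$.

For the lower bound we may suppose that $\underline\chi_k>0$ for all $k\in M$. Choose $0<b_k<\underline\chi_k$. For $y_0$ large enough, $\min_i\log Z_k(l_i)$ stochastically dominates a variable that equals $y_0$ plus a standard exponential with probability $b_ke^{-y_0}$, and $0$ otherwise. Hence
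\[
\Pr\{\min_i\widetilde X(l_i)>y\}\ge\Pr(\Gamma_n>y-ny_0)\prod_{k\in M}(b_ke^{-y_0})\sim\Pr(\Gamma_n>y)\prod_{k\in M}b_k .
\]
Divide by \eqref{eq:breiman} and let $b_k\uparrow\underline\chi_k$. \qed

\section{Proofs of the dependence properties (residual dependence)}

This appendix proves Theorem~\ref{thm:eta}. The first two cases follow the geometric view of $\eta$ in \citet{NW22}, but no limit set is assumed to exist. Put $Y_{k,i}=-\log U_{k,i}$ and, for $0<\eta_k<1$,
\[
T_k=\max\bigl\{\max_iY_{k,i},\ \eta_k^{-1}\min_iY_{k,i}\bigr\}.
\]
By the definition of $\eta_k$, $\Pr(T_k>y)\le e^{-y+o(y)}$, so $\E e^{\gamma T_k}<\infty$ for all $\gamma<1$. For finitely many factors, independence and Markov's inequality give
\begin{equation}\label{eq:chernoff}
\Pr\Bigl(\sum_kT_k\ge y\Bigr)\le e^{-y+o(y)} .
\end{equation}

For sharpness we use the following factor. Given $\eta\in(0,1)$, let $V$ be uniform and $v_0=\eta^{1/(1-\eta)}$. On $\{V\le v_0\}$ put $V'=V^\eta$. This part of the law of $V'$ has density $\eta^{-1}v^{1/\eta-1}\le1$ on $(0,v_0^\eta)$. On $\{V>v_0\}$ draw $V'$ from the normalized remainder of Lebesgue measure, so that $V'$ is uniform. Use $V'$ at one chosen point and $V$ at the others. Then $\Delta(v)=v^{1/\eta}$ for $v\le v_0$, so the factor has coefficient $\eta$. We say that it is \emph{damped} at the chosen point.

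\subsection*{Case (a): finitely many factors}

Let $\Sigma$ be the right side of \eqref{eq:eta}. Assign each factor $k$ to a point $\sigma(k)$ at which $Y_{k,i}$ is smallest, and put $B_i=\sum_{k:\sigma(k)=i}(1-\eta_k)T_k$. Then $\sum_kY_{k,i}\le\sum_kT_k-B_i$. Also, summing over the at most $\min(d,K)$ points in the range of $\sigma$,
\[
\sum_kT_k\le\sum_iB_i\max_{k:\sigma(k)=i}\frac1{1-\eta_k}\le\Sigma\max_iB_i .
\]
Hence $\min_i\sum_kY_{k,i}\le(1-1/\Sigma)\sum_kT_k$.

A lower set of measure $p$ contains the box below each of its points, so it lies in $\{v:\prod_kv_k\le p\}$. Thus $\Ev(A)$ implies $\min_i\sum_kY_{k,i}\ge\log(1/p)$. By \eqref{eq:chernoff}, $\eta_X\le1-1/\Sigma$, which is \eqref{eq:eta}.

For equality, let factor $k\le\min(d,K)$ be damped at point $k$, and let the other factors be damped anywhere. The weights $w_k=1/\{\Sigma(1-\eta_k)\}$, $k\le\min(d,K)$, add up to one. So the event that $V_k<e^{-w_ky}$ for all these $k$ has probability $e^{-y}$. For large $y$ it implies $\sum_kY_{k,i}>(1-1/\Sigma)y$ at every point. Since $\log\Pr(\sum_kY_{k,1}>y)\sim-y$, the product link has $\eta_X\ge1-1/\Sigma$.

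\subsection*{Case (b): the two-factor scale mixture}

Put $\beta=\delta/(1-\delta)\le1$. We may replace $X(l_i)$ by $\widetilde X_i=Y_{W,i}+\beta Y_{R,i}$, for which $\log\Pr(\widetilde X_i>y)\sim-y$. Whether or not the two factors are smallest at the same point,
\[
\min(\widetilde X_1,\widetilde X_2)\le\min\{\eta_WT_W+\beta T_R,\ T_W+\beta\eta_RT_R\}\le\Lambda\,(T_W+T_R),
\]
where
\[
\Lambda=\max_{0\le w\le1}\min\{\eta_Ww+\beta(1-w),\ w+\beta\eta_R(1-w)\}.
\]
So $\eta_X\le\Lambda$ by \eqref{eq:chernoff}. The second linear function increases with $w$, and it is the smaller one until the two cross. The maximum is therefore reached at $w=1$ or at the crossing. The values there are $\eta_W$ and $\beta(1-\eta_R\eta_W)/\{1-\eta_W+\beta(1-\eta_R)\}$, which proves \eqref{eq:etaDG}.

For equality, let $W$ be damped at the first point and $R$ at the second, and let $w$ attain $\Lambda$. The event $\{V_W<e^{-wy},\ V_R<e^{-(1-w)y}\}$ has probability $e^{-y}$. For large $y$ it implies $\min(\widetilde X_1,\widetilde X_2)>\Lambda y$. Hence $\eta_X\ge\Lambda$.

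\subsection*{Case (c): a bound free of the number of factors}

Since $(1-u)^\alpha\le1-\alpha u$, Lemma~\ref{lem:cheeger} applies to every factor with $c=\alpha$. In its notation, put
\[
G=\prod_i\xi_i^{1/d},\qquad h=\max_i\E(\sqrt{\xi_i}-1)^2\le2,\qquad \xi_+=\max_i\xi_i,\qquad \xi_-=\min_i\xi_i .
\]
Below, $C$ denotes constants depending only on $\alpha$ and $d$. As in \eqref{eq:big}, $\E\{\xi_i\one(\xi_i>4)\}\le4h$. This gives $\E\{\xi_+\one(\xi_+>4)\}\le4dh$. Combined with $\Delta_k(v)\le v^{1+\alpha}$, it also gives $\Pr(\xi_->y)\le(4h/y)^{1+\alpha}$ for $y\ge4$. Separating the cases $\xi_-\le4$ and $\xi_->4$, we obtain
\[
\E\{\xi_-^{1+\alpha/2}\one(\xi_+>4)\}\le Ch .
\]
Define $r_0>0$ by $(1+r_0)\{d-1+(1+\alpha/2)^{-1}\}=d$. As $G^d\le\xi_+^{d-1}\xi_-$, the weighted inequality of arithmetic and geometric means gives $G^{1+r_0}\le\xi_++\xi_-^{1+\alpha/2}$. Hence $\E\{G^{1+r_0}\one(G>4)\}\le Ch$.

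Let $\Phi_r(z)=z^{1+r}-1-(1+r)(z-1)$. On $\{G>4\}$ we have $\Phi_{r_0}(G)\le G^{1+r_0}$. On $\{G\le4\}$, since $\xi_-\le G\le\xi_+$,
\[
\Phi_{r_0}(G)\le C(\sqrt G-1)^2\le C\sum_i(\sqrt{\xi_i}-1)^2 .
\]
So $\E\Phi_{r_0}(G)\le Ch$. The function $r\mapsto\Phi_r(z)$ is convex and vanishes at $r=0$, so $\Phi_r\le(r/r_0)\Phi_{r_0}$ for $0\le r\le r_0$. With $r=r_0\min(1,\lambda/C)$, Lemma~\ref{lem:cheeger} yields
\[
\E G^{1+r}=1+(1+r)(\E G-1)+\E\Phi_r(G)\le1-\lambda h+Crh/r_0\le1 .
\]
Apply this conditionally to the multipliers $\xi_{k,i}$ in the proof of Proposition~\ref{prop:key}, with $I=\K$. It shows that $\prod_iN_{k,i}^{(1+r)/d}$ is a nonnegative supermartingale starting at $1$. By Fatou's lemma $\Pr\{\Ev(A)\}\le p^{1+r}$, which is (c). \qed

\end{document}
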